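\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Residual Splitting: A Short Proof of the Coordinate-wise Guarantee
for the Gaussian Pooling Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketch for the least-squares problem $\min_x\|Ax-b\|_2$, with
$A\in\R^{n\times d}$, has the coordinate-wise guarantee if the sketched
solution $\widehat x$ and the exact solution $x^\star$ satisfy
$\|\widehat x-x^\star\|_\infty\leq\frac{\epsilon}{\sqrt d}
\|Ax^\star-b\|_2\|A^\dagger\|_{\op}$. Song and Zhang proved that their balanced
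Gaussian-pooled transform has this guarantee with $O(\epsilon^{-2}d\log d)$
rows and running time $\widetilde O(nd+\epsilon^{-2}d^4)$.

We give a short, elementary proof of their theorem, for the same sketch with
the same parameters. We write the residual as a sum of two vectors, both
orthogonal to the columns of the design. One is shorter by a factor $\sqrt d$,
so the ordinary $\ell_2$ bound for subspace embeddings is good enough for it.
The sketch of the other is independent of the sketched design, so it
contributes one Gaussian variable. The proof uses only scalar tail bounds and
one net. It needs no matrix Chernoff bound and no separate analysis of a bias
term.
\end{abstract}

\section{Introduction}

Given a tall matrix $A\in\R^{n\times d}$ and a vector $b\in\R^n$, least-squares
regression asks for the minimizer $x^\star$ of $\|Ax-b\|_2$. The
sketch-and-solve method multiplies the data by a random matrix
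$S\in\R^{m\times n}$, chosen without looking at them, and minimizes
$\|SAx-Sb\|_2$. Its usual analysis~\cite{sar06,dmms11} rests on $S$ being a
subspace embedding, that is, on $S$ nearly preserving all lengths in a fixed
subspace. Distortion $\epsilon$ puts the sketched solution within Euclidean
distance $O(\epsilon)\|Ax^\star-b\|_2\|A^\dagger\|_{\op}$ of $x^\star$. We call
this the \emph{$\ell_2$ guarantee}.

The $\ell_2$ guarantee allows the whole error to sit in one coordinate. Price,
Song and Woodruff~\cite{psw17} asked for sketches whose error in each fixed
direction is smaller by a factor $\sqrt d$. They proved this for dense Gaussian
sketches, which are slow to apply, and showed that it fails for some subspace
embeddings. Bounds for the subsampled randomized Hadamard transform (SRHT) were
stated in~\cite{psw17,syyz23}, but Song and Zhang~\cite{sz26} found gaps in
both proofs. They then established the guarantee for a new fast sketch, the
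\emph{balanced Gaussian-pooled transform}. It rotates the padded input by a
randomized Hadamard transform and a random permutation, cuts the result into $m$
blocks, and outputs one Gaussian linear combination of each block.

This paper gives a simpler proof of their theorem. The $\ell_2$ guarantee is
too weak by a factor $\sqrt d$ for the residual $r$, so it is exactly strong
enough for a residual that is $\sqrt d$ times shorter. After the rotation,
project each block of $r$ onto the columns of the same block of the design.
These projections form such a shorter residual. What remains of $r$ is
orthogonal to the design in every block, and so behaves as it would under a
dense Gaussian sketch. The error is linear in $r$, and the two bounds add.

\subsection{Main Result}

Let $A$ have full column rank and let $\widehat x$ minimize $\|SAx-Sb\|_2$. The
estimate to be proved, for a direction $a\in\R^d$ chosen before the sketch, is
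\begin{equation}
  |a^\top(\widehat x-x^\star)|
  \leq\frac{\epsilon}{\sqrt d}\,\|a\|_2\,\|Ax^\star-b\|_2\,\|A^\dagger\|_{\op}.
  \label{eq:target}
\end{equation}

\begin{theorem}[{\cite[Theorem~1.1]{sz26}}]
\label{thm:main}
Let $0<\epsilon\leq1$ and $0<\delta<1/2$, and let $S$ be the oblivious sketch
of Definition~\ref{def:sketch}, which uses one randomized Hadamard transform
and has $m=O(\epsilon^{-2}d\log(1/\delta))$ rows. For every fixed $A,b,a$, with
probability at least $1-\delta$, the matrix $SA$ has full column rank and
Eq.~\eqref{eq:target} holds. If the sketch is built with $\delta/d$ in place of
$\delta$, then $m=O(\epsilon^{-2}d\log(d/\delta))$, and with probability at
least $1-\delta$, Eq.~\eqref{eq:target} holds for $a=e_1,\ldots,e_d$ at once.
The internal dimension $N$ and the time $T$ to compute $\widehat x$ satisfy
\[
  N=\widetilde O(n+\epsilon^{-2}d^3),\qquad
  T=O(Nd\log N+\Tmat(d,m,d)+d^\omega)=\widetilde O(nd+\epsilon^{-2}d^4).
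\]
\end{theorem}

Time is counted in exact arithmetic operations, $\Tmat(d,m,d)$ is the cost of a
$d\times m$ by $m\times d$ product, and $\omega$ is the matrix multiplication
exponent. The notation $\widetilde O$ hides powers of
$\log(nd/(\epsilon\delta))$.

\paragraph{Roadmap.}
Section~\ref{sec:prior} compares our proof with earlier work.
Section~\ref{sec:transform} recalls the sketch. Section~\ref{sec:core} proves
the estimate for orthonormal designs, and Section~\ref{sec:consequences}
deduces Theorem~\ref{thm:main}.

\section*{Acknowledgement \& AI Disclosure}

The sketch and the theorem are due to Song and Zhang. The present proof and
text were produced by Claude, an AI system.

\section{Relation to Prior Work}
\label{sec:prior}

\subsection{The Proof of Song and Zhang}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original
one. It shows that the normalized Gram matrix of every block is within
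$O(d^{-1/2})$ of the identity in operator norm. It then regresses each sketched
response on its sketched design row, with coefficient $\theta_i$ and noise
$\xi_i$. This leaves a design matrix, a bias vector $Z$ and a noise term, each
of which gets its own concentration argument~\cite[Lemmas~4.1, 4.5, 4.6
and~4.9]{sz26}.

We keep their conditioning on the rotation and their treatment of the noise.
Our split is their row-wise regression carried out before the Gaussians are
drawn: in the notation of Section~\ref{sec:core}, $r_i'=U_i\theta_i$,
$Gr''=\xi$ and $X^\top Gr'=Z$, and the identity $U^\top r'=0$ is their
Lemma~4.5(c). We add two observations, each of which removes a main part of
their argument.

\paragraph{The bias is an ordinary $\ell_2$ error.}
It is the sketch-and-solve error of a second regression problem, whose residual
is the short vector $r'$. The embedding bound that is needed for the design
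therefore controls the bias too, once it is applied with one more column. This
removes the bias estimate~\cite[Lemma~4.6(b)]{sz26}, with its Orlicz norms of
Gaussian products, its subexponential Bernstein inequality and its second net.
The conditional regression lemma becomes a deterministic statement about an
orthogonal projection.

\paragraph{Entrywise control of the blocks is enough.}
Accuracy $d^{-1/2}$ is needed in only one column of each block Gram matrix, and
constant accuracy suffices for the rest. Both follow from a bound $O(1/d)$ on
each entry, which scalar inequalities give at the same block size. This removes
the row-norm theorem for Hadamard-rotated subspaces and the matrix Chernoff
bound without replacement, on which \cite[Lemma~4.1]{sz26} rests.

\subsection{Other Related Arguments}

The independence argument for dense Gaussian sketches appears
in~\cite[Theorem~7]{psw17}. That paper also suggests applying a dense Gaussian
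matrix after a fast sketch. Doing so after an SRHT of distortion
$\epsilon/\sqrt d$ gives the right row count, but for a different map, whose
dense product classically costs $\widetilde O(\epsilon^{-4}d^4)$.

Flattening a vector with Hoeffding's inequality is due to Ailon and
Chazelle~\cite{ac09}. Bounding a Gram matrix through its entries, at the price
of $d^2$ rows, is familiar from the analysis of CountSketch~\cite{nn13}.
Lemma~\ref{lem:embedding} is the textbook net argument, also used
in~\cite[Proposition~4.8]{sz26}. Block diagonal Gaussian embeddings were
studied earlier in~\cite{eyrw15,sdr20}.

\section{The Balanced Gaussian-Pooled Transform}
\label{sec:transform}

\begin{definition}[{The sketch of~\cite[Definition~3.1 and Theorem~5.1]{sz26}}]
\label{def:sketch}
Fix constants $0<c_0<1/2$ and $C\geq2^{13}$. Let $m$ be the least power of two
with $m\geq C\epsilon^{-2}d\log(8/\delta)$, and put
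\[
  \kappa:=c_0/\sqrt d,\qquad
  \Lambda:=\log(Cnmd/(\kappa\delta)),\qquad
  K:=C\kappa^{-2}(d+1)\Lambda^2.
\]
Let $s$ be the least power of two with $s\geq\max\{\lceil n/m\rceil,K\}$. Put
$N:=ms$ and cut $[N]$ into $m$ consecutive blocks of size $s$. The sketch is
\[
  S:=GQJ,\qquad G:=BD_\gamma,\qquad Q:=\Pi F_ND_\sigma.
\]
Here $J:\R^n\to\R^N$ pads with zeros, $F_N$ is the orthogonal Hadamard matrix
with entries $\pm N^{-1/2}$, and $B:\R^N\to\R^m$ takes block sums. The random
factors are independent: $D_\sigma$ is diagonal with independent uniform signs,
$\Pi$ is a uniform permutation matrix, and $D_\gamma$ is diagonal with
independent standard Gaussians.
\end{definition}

From now on $p:=d+1$, $L:=\log(8Np^2/\delta)$, and $\|\cdot\|$ is the operator
norm. The analysis uses the parameters only through the inequalities
\begin{equation}
  m\geq2^{13}\epsilon^{-2}d\log(8/\delta),\qquad s\geq24p^2L^2.
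  \label{eq:parameters}
\end{equation}
The first holds by definition, and Section~\ref{sec:regression} checks the
second.

For a matrix or vector $V$ with $N$ rows, $V_i$ denotes its $i$-th block of $s$
rows. The pooling matrix acts by
\begin{equation}
  Gv=(g_1^\top v_1,\ldots,g_m^\top v_m)^\top,\qquad
  g_1,\ldots,g_m\sim\mathcal N(0,I_s)\text{ independent}.
  \label{eq:pooling}
\end{equation}
Thus, for fixed $v$, the entries of $Gv$ are independent centered Gaussians
with variances $\|v_i\|_2^2$.

\section{Proof of the Core Lemma}
\label{sec:core}

We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Hoeffding's inequality}~\cite{hoe63}. If $\zeta$ is the inner
product of a fixed unit vector with a vector of independent uniform signs, then
$\Pr[|\zeta|>t]\leq2e^{-t^2/2}$ for $t>0$. A standard Gaussian obeys the same
bound.

\item[(F2)] \emph{Bernstein's inequality for sampling}~\cite[Theorem~4]{hoe63},
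\cite[Proposition~1.4]{bm15}. Suppose $N$ real numbers lie in an interval of
length $h$ and have mean $\mu$ and variance at most $\nu$. The average of $s$
of them, sampled uniformly without replacement, differs from $\mu$ by more than
$\tau>0$ with probability at most $2\exp(-s\tau^2/(2\nu+\frac23h\tau))$.

\item[(F3)] \emph{Nets}~\cite[Lemmas~5.2 and~5.4]{ver12}. There is a set of at
most $9^p$ unit vectors $u\in\R^p$ such that $\|E\|\leq2\max_u|u^\top Eu|$ for
every symmetric $E\in\R^{p\times p}$.
\end{itemize}

\subsection{Block Geometry from Scalar Inequalities}

Call $W\in\R^{N\times p}$ \emph{balanced} if, for each $i\in[m]$, every entry
of $mW_i^\top W_i-I_p$ is at most $1/(2p)$ in absolute value.

\begin{lemma}[Entrywise balance]
\label{lem:balance}
If $W\in\R^{N\times p}$ is fixed and has orthonormal columns, and
$s\geq24p^2L^2$, then $QW$ is balanced with probability at least $1-\delta/2$.
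\end{lemma}

\begin{proof}
Let $Y:=\sqrt N F_ND_\sigma W$, so that $Y^\top Y=NI_p$. By (F1), all entries
of $Y$ are at most $\sqrt{2L}$ in absolute value, except with probability
$2Npe^{-L}\leq\delta/4$. Fix signs for which this bound holds.

Take $k,l\in[p]$. The $N$ numbers $Y_{jk}Y_{jl}$, $j\in[N]$, lie in $[-2L,2L]$.
Their mean is $(I_p)_{kl}$, and their variance is at most
$2L\cdot\frac1N\sum_jY_{jl}^2=2L$. Since $QW=\Pi Y/\sqrt N$ and $m/N=1/s$, the
$(k,l)$ entry of $m(QW)_i^\top(QW)_i$ is the average of $s$ of these numbers,
sampled without replacement. By (F2), it differs from $(I_p)_{kl}$ by more than
$1/(2p)$ with probability at most $2\exp(-s/(24p^2L))\leq2e^{-L}$. Summing over
$i,k,l$ gives $2mp^2e^{-L}\leq\delta/4$.
\end{proof}

\subsection{Splitting the Residual}

\begin{lemma}[Residual splitting]
\label{lem:split}
Let $[U,r]\in\R^{N\times p}$ be balanced, with $U^\top r=0$. Then $r=r'+r''$,
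where, for every $i\in[m]$:
\begin{itemize}
\item[(a)] $U_i^\top r_i''=0$ and $\|r_i''\|_2^2\leq3/(2m)$;
\item[(b)] $U^\top r'=0$, and the matrix $V:=[U,\sqrt d\,r']$ satisfies
$\|V_i\|^2\leq2/m$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_i'$ be the orthogonal projection of $r_i$ onto the column space of
$U_i$, and let $r'':=r-r'$. Then $U_i^\top r_i''=0$ and
$\|r_i''\|_2^2\leq\|r_i\|_2^2\leq3/(2m)$, which is (a). Summing over the blocks
gives $U^\top r''=0$, and hence $U^\top r'=0$.

Balance gives $\|mU_i^\top U_i-I_d\|\leq\|mU_i^\top U_i-I_d\|_F\leq1/2$ and
$\|U_i^\top r_i\|_2^2\leq d/(2pm)^2\leq1/(4dm^2)$. Therefore
\[
  \|r_i'\|_2^2=r_i^\top U_i(U_i^\top U_i)^{-1}U_i^\top r_i
  \leq2m\cdot\frac1{4dm^2}=\frac1{2dm},
\]
and $\|V_i\|^2\leq\|U_i\|^2+d\|r_i'\|_2^2\leq\frac3{2m}+\frac1{2m}=\frac2m$.
\end{proof}

\subsection{Concentration of the Gram Matrix}

\begin{lemma}[Embedding bound]
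\label{lem:embedding}
Let $V\in\R^{N\times p}$ be fixed, with $\|V_i\|^2\leq2/m$ for all $i$. For
$0<\eta\leq1$,
\[
  \Pr[\|V^\top G^\top GV-V^\top V\|>\eta]\leq2\cdot9^pe^{-m\eta^2/128}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and put $\alpha_i:=\|V_iu\|_2^2\leq2/m$. By
Eq.~\eqref{eq:pooling}, $\Delta:=\|GVu\|_2^2-\|Vu\|_2^2$ is distributed as
$\sum_i\alpha_i(\zeta_i^2-1)$ with independent standard Gaussians $\zeta_i$.
For $|t|\leq1/4$ we have
$\E[e^{t(\zeta_i^2-1)}]=e^{-t}(1-2t)^{-1/2}\leq e^{2t^2}$, so
$\E[e^{\lambda\Delta}]\leq e^{8\lambda^2/m}$ for $|\lambda|\leq m/8$. Markov's
inequality with $\lambda=\pm m\eta/32$ gives
$\Pr[|\Delta|>\eta/2]\leq2e^{-m\eta^2/128}$. Now take a union bound over the
vectors $u$ in (F3).
\end{proof}

\subsection{The Core Lemma}

\begin{lemma}[Core lemma]
\label{lem:core}
Assume Eq.~\eqref{eq:parameters}. Fix $c\in\R^d$ and a matrix
$[U_0,r_0]\in\R^{N\times p}$ with orthonormal columns, and put
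$[U,r]:=Q[U_0,r_0]$ and $X:=GU$. With probability at least $1-\delta$, the
matrix $M:=X^\top X$ is invertible and
\[
  |c^\top M^{-1}X^\top Gr|\leq\frac{\epsilon}{\sqrt d}\|c\|_2.
\]
\end{lemma}

\begin{proof}
We may assume $\|c\|_2=1$. By Lemma~\ref{lem:balance}, $[U,r]$ is balanced
except with probability $\delta/2$. Fix such a $Q$, so that only $G$ is random,
and write $r=r'+r''$ as in Lemma~\ref{lem:split}.

\emph{The short part.} Apply Lemma~\ref{lem:embedding} to $V=[U,\sqrt d\,r']$
with $\eta=\epsilon/4$. Since $9^p\leq(8/\delta)^{2d}$ and
$m\eta^2/128\geq4d\log(8/\delta)$, the failure probability is at most
$\delta/4$. Because $U^\top U=I_d$ and $U^\top r'=0$, the first $d$ rows of
$V^\top G^\top GV-V^\top V$ are $[M-I_d,\ \sqrt d\,X^\top Gr']$. On the success
event both of these submatrices have norm at most $\epsilon/4$, so
\begin{equation}
  M\succeq\tfrac34I_d,\qquad
  \|M^{-1}X^\top Gr'\|_2\leq\frac43\cdot\frac{\epsilon}{4\sqrt d}
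  \leq\frac{\epsilon}{2\sqrt d}.
  \label{eq:short}
\end{equation}

\emph{The independent part.} By Eq.~\eqref{eq:pooling}, $X$ and $Gr''$ are
jointly Gaussian. They are uncorrelated, because different rows use different
vectors $g_i$ and $U_i^\top r_i''=0$. Hence they are independent. Condition on
any value of $X$ with $M\succeq\frac34I_d$, and put $w:=XM^{-1}c\in\R^m$, so
that $\|w\|_2^2=c^\top M^{-1}c\leq4/3$. Then
$c^\top M^{-1}X^\top Gr''=w^\top Gr''$ is a centered Gaussian with variance
$\sum_iw_i^2\|r_i''\|_2^2\leq2/m$. Thus
\begin{equation}
  |c^\top M^{-1}X^\top Gr''|\leq\frac{\epsilon}{2\sqrt d},
  \label{eq:independent}
\end{equation}
except with conditional probability $2e^{-m\epsilon^2/(16d)}\leq\delta/4$.

The three failure probabilities sum to at most $\delta$. Adding the bounds in
Eqs.~\eqref{eq:short} and~\eqref{eq:independent} proves the lemma.
\end{proof}

\section{Regression Consequence and Running Time}
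\label{sec:consequences}

The remaining steps in the proof of Theorem~\ref{thm:main} are routine, and
follow~\cite[Section~5]{sz26}.

\subsection{Regression Consequence and Row Count}
\label{sec:regression}

We first check the parameters. Since $\delta<1/2$, we have
$m=O(\epsilon^{-2}d\log(1/\delta))$. By minimality of $s$,
\[
  N\leq2\max\{n+m,\,mK\}=\widetilde O(n+\epsilon^{-2}d^3).
\]
Each of $n+m$, $Cmp$, $\kappa^{-1}$, $\Lambda^2$, $2p$ and $8p/\delta$ is at
most $e^\Lambda$. Hence $N\leq2e^{4\Lambda}$ and $L\leq6\Lambda$. As
$\kappa^{-2}\geq4d\geq p$, we get $s\geq K\geq Cp^2\Lambda^2\geq24p^2L^2$. So
Eq.~\eqref{eq:parameters} holds.

Let $JA=U_0\Sigma R^\top$ be a thin singular value decomposition and let
$\rho:=\|Ax^\star-b\|_2$. By the normal equations, $J(b-Ax^\star)=\rho r_0$ for
a unit vector $r_0$ with $U_0^\top r_0=0$. (If $\rho=0$, any such unit vector
will do, and one exists because $N>d$.) Apply Lemma~\ref{lem:core} with
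$c:=\Sigma^{-1}R^\top a$. On its event, $SA=X\Sigma R^\top$ has full column
rank, and
\[
  a^\top(\widehat x-x^\star)=a^\top(SA)^\dagger S(b-Ax^\star)
  =\rho\,c^\top M^{-1}X^\top Gr.
\]
Since $\|c\|_2\leq\|a\|_2\|A^\dagger\|_{\op}$, this gives
Eq.~\eqref{eq:target}. The statement about all coordinates follows by using
$\delta/d$ in place of $\delta$ and summing the failure probabilities for
$a=e_1,\ldots,e_d$.

\subsection{Running Time}

The fast Hadamard transform applies $F_N$ to a vector in $O(N\log N)$
operations, and each other factor of $S$ takes $O(N)$. So $SA$ and $Sb$ cost
$O(Nd\log N)$. Forming the sketched normal equations costs
$\Tmat(d,m,d)+O(md)$, and solving them costs $O(d^\omega)$~\cite{bh74}. Using
$m\leq N$, $\Tmat(d,m,d)=O(md^2)$ and the bound on $N$ above, the total is
\[
  T=O(Nd\log N+\Tmat(d,m,d)+d^\omega)=\widetilde O(nd+\epsilon^{-2}d^4).
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

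\end{document}
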